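# On inclusion and maximality of inference degrees for language identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Sharma showed that no oracle is maximal for identifying r.e. languages from positive data: a better one can always be found by raising the Turing jump. The present paper determines, for arbitrary sets $A$ and $B$, when everything identifiable with oracle $A$ is identifiable with oracle $B$. For every explanatory and vacillatory criterion, this happens exactly when $B$ computes a $\Sigma_1$-correct approximation to $A$. It is further shown that raising the jump is unavoidable exactly when the oracle computes the halting set, or is PA-complete and not high. For behaviorally correct identification, the oracles with a given jump always include one that is as powerful as the jump itself.

*Keywords:* Inductive inference, inference degrees, Turing jump, PA degrees, recursion theory

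## 1 Introduction

A learner is shown the members of an unknown language one at a time, and after each of them it proposes a grammar. In Gold's model [10], it succeeds if its proposals settle on a correct grammar. An oracle may enlarge the range of what can be learned. Comparing oracles by the collections that they make learnable yields the *inference degrees*.

For identification of recursive functions there is a greatest inference degree, consisting of the high oracles [1]. The least degree was determined by Slaman and Solovay [19]. For behaviorally correct identification, even a low oracle can suffice to learn all recursive functions [8].

Jain and Sharma [12] proved that languages behave differently. For explanatory, vacillatory and behaviorally correct identification, every oracle is surpassed by another. In the first two cases their argument shows, in effect, that $B$ can be as powerful as $A$ only if $A' \le_T B'$. Kummer and Stephan [15] refined this result, and theirs is the closest later work known to us. The jump condition is not sufficient. To our knowledge, the ordering has been described exactly only in special cases: r.e. oracles, oracles that compute the halting set $K$, and oracles of the least inference degree. We claim no novelty for those cases.

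The present paper treats arbitrary oracles. Its results are as follows.

1. For explanatory and vacillatory identification, $B$ is at least as powerful as $A$ if and only if $B$ computes a $\Sigma_1$-correct approximation to $A$ (Theorems 1 and 4). All these criteria therefore have the same inference degrees, whatever the bounds on anomalies and vacillation. A single collection, depending only on $A$, witnesses every failure of inclusion.
2. Above a PA-complete oracle, such a degree is determined by its jump and by whether it computes $K$ (Theorem 2). Above any other oracle, every countable partial order can be embedded without changing the jump (Theorem 3). This settles exactly when the oracle that surpasses $A$ must have a larger jump than $A$.
3. For behaviorally correct identification, with any bound on anomalies, every $C \ge_T K$ has the same power as some $B$ with $B' \equiv_T C$ (Theorem 5). In particular, a low oracle can replace $K$. For these criteria we do not obtain a characterization of inclusion for all pairs of oracles.

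Section 2 fixes notation and Section 3 recalls the criteria. The results are proved in Section 4.

## 2 Notation

We follow [12] for learning theory and [20] for recursion theory. $N$ is the set of natural numbers and $[0,m]=\{0,\dots,m\}$. Finite objects are identified with their codes, and $\langle\cdot\rangle$ is a recursive bijective coding of tuples of a given length. The letters $D$ and $P$, with or without decorations, denote finite sets. For $a\in N$, $S=^aS'$ means that the symmetric difference of $S$ and $S'$ has at most $a$ elements. A bound of $*$ means "finitely many". The symbol $\subset$ denotes proper inclusion.

$\varphi_i$ is the $i$-th partial recursive function, and $\Phi_i(x)\in N\cup\{\infty\}$ is its running time on $x$. $W_i$ is its domain, and $i$ is a *grammar* for $W_i$. $W_{i,s}$ is the finite part enumerated within $s$ steps, and $W_{i,\infty}=W_i$. Superscripts denote oracles. If a finite string is used as an oracle, a query beyond its end causes divergence. $A\restriction n$ is the string of the first $n$ bits of $A$.

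We put $K=\{\langle i,x\rangle\mid x\in W_i\}$, $A'=\{n\mid n\in W_n^A\}$ and $A\oplus B=\{2x\mid x\in A\}\cup\{2x+1\mid x\in B\}$. A set $A$ is *low* if $A'\equiv_TK$, and *high* if $K'\le_TA'$. The *jump class* of $A$ is $\{B\mid B'\equiv_TA'\}$. A set is *PA-complete* if it computes a complete consistent extension of Peano arithmetic.

Besides the limit lemma, Post's theorem and the recursion theorem, we use the following facts.

* **(F1)** The following are equivalent [13, 14]: $A$ is PA-complete; any two disjoint r.e. sets are separated by an $A$-recursive set; $A$ computes a total function $f$ with finite range such that $f(x)\ne\varphi_x(x)$ whenever $\varphi_x(x)$ is defined.
* **(F2)** The jump class of every $A$ contains a PA-complete set $B\ge_TA$ (the relativized low basis theorem [14]).
* **(F3)** If $X'\le_TC$, there is $B\ge_TX$ with $B'\equiv_TC$ (relativized Friedberg jump inversion; see [20]).
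* **(F4)** There are low r.e. sets $V_0,V_1$ with $V_0\oplus V_1\equiv_TK$ (Sacks splitting; see [20]).
* **(F5)** There is a recursive partial order on $N$ into which every countable partial order embeds [17].

A $\Pi_1^A$ *class* is the set of infinite paths through an $A$-recursive binary tree. By compactness, emptiness of such a class is a $\Sigma_1^A$ property of its index.

## 3 Preliminaries

A *text* for a language $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ in which the numbers that occur are exactly the members of $L$. Its initial segment of length $s$ is $T[s]$. We use $\sigma,\tau$ for finite sequences over $N\cup\{\#\}$, and $\mathrm{content}(\sigma)$ for the set of numbers in $\sigma$. We write $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$. We say that $\sigma$ is *from* $L$ if $\mathrm{content}(\sigma)\subseteq L$.

A learning machine $\mathbf M$ with oracle $A$ maps each $\sigma$ to a grammar $\mathbf M^A(\sigma)$. The languages to be learned are r.e., and the grammars have no access to the oracle. Below, $a\in N\cup\{*\}$ and $b\in\{1,2,\dots\}\cup\{*\}$.

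For each criterion $\mathbf I$ defined below, $\mathbf O^A\mathbf I$ consists of the collections $\mathcal L$ of r.e. languages such that a single machine $\mathbf O^A\mathbf I$-identifies every member of $\mathcal L$. The $\mathbf I$-*degree* of $A$ is $\{B\mid \mathbf O^B\mathbf I=\mathbf O^A\mathbf I\}$. These degrees are ordered by inclusion of the classes $\mathbf O^A\mathbf I$.

### 3.1 Explanatory Language Identification

**Definition 1** [4, 10, 12] $\mathbf M$ $\mathbf O^A\mathbf{TxtEx}^a$-*identifies* $L$ if, for every text $T$ for $L$, the sequence $\mathbf M^A(T[s])$ converges to some $p$ with $W_p=^aL$.

The superscript $a$ is omitted when it is $0$.

### 3.2 Vacillatory Language Identification

**Definition 2** [3, 12] $\mathbf M$ $\mathbf O^A\mathbf{TxtFex}^a_b$-*identifies* $L$ if the following holds on every text for $L$. The machine $\mathbf M^A$ outputs only finitely many distinct grammars, at most $b$ of them are output infinitely often, and each $p$ that is output infinitely often satisfies $W_p=^aL$.

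The case $b=1$ is Definition 1.

### 3.3 Behaviorally Correct Language Identification

**Definition 3** [4, 12] $\mathbf M$ $\mathbf O^A\mathbf{TxtBc}^a$-*identifies* $L$ if, for every text $T$ for $L$, we have $W_{\mathbf M^A(T[s])}=^aL$ for almost all $s$.

## 4 Results

### 4.1 $\mathbf O^A\mathbf{TxtEx}^a$-identification

We begin with a form of the locking sequence lemma [2, 3] that will also serve in Section 4.2. A pair $(\sigma,P)$ *stabilizes* $\mathbf M^A$ on $L$ if $\sigma$ is from $L$ and $\mathbf M^A(\tau)\in P$ for all $\tau\supseteq\sigma$ from $L$. The finite set $P$ is then called *stable*. Finite supersets of stable sets are stable, and $\emptyset$ is not stable.

**Lemma 1** *Suppose $\mathbf M$ $\mathbf O^A\mathbf{TxtFex}^a_b$-identifies $L$. Then a stable set exists. If $P$ is a minimal stable set, then $\mathrm{card}(P)\le b$ and $W_p=^aL$ for all $p\in P$.*

*Proof.* Suppose no set is stable. Then every $\sigma$ from $L$ has an extension from $L$ on which $\mathbf M^A$ outputs a grammar not output along $\sigma$. Alternate such extensions with appending the next item of a fixed text for $L$. This gives a text for $L$ with infinitely many distinct outputs, a contradiction.

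Now let $(\sigma,P)$ stabilize, with $P$ minimal. For $p\in P$ and $\sigma'\supseteq\sigma$ from $L$, the pair $(\sigma',P-\{p\})$ does not stabilize. So $\mathbf M^A(\tau)=p$ for some $\tau\supseteq\sigma'$ from $L$. Cycling through $P$ and interleaving a fixed text as before, we get a text for $L$ on which every member of $P$ is output infinitely often. ∎

The next notion was used by Haught [11], for recursive approximations, in the study of 1-generic degrees below $K$. We relativize it only partially: the approximation may use an oracle, but the sets that test it may not.

**Definition 4** A sequence $(\alpha_s)_{s\in N}$ of binary strings is a *$\Sigma_1$-correct approximation* to $A$ if

1. for each $n$, $\alpha_s$ extends $A\restriction n$ for almost all $s$, and
2. for each r.e. set $Y$ of strings that contains no initial segment of $A$, we have $\alpha_s\notin Y$ for almost all $s$.

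We write $A\sqsubseteq B$ if $A$ has a $B$-recursive $\Sigma_1$-correct approximation.

**Lemma 2** *Let $A\sqsubseteq B$ and let $\mathbf M$ be a machine. There is a $B$-recursive predicate "$(\sigma,P)$ is accepted at $T[s]$" with the following property, for every r.e. $L$ and every text $T$ for $L$. If $(\sigma,P)$ stabilizes $\mathbf M^A$ on $L$, it is accepted for almost all $s$. Otherwise it is accepted for only finitely many $s$.*

*Proof.* Let $(\alpha_s)$ witness $A\sqsubseteq B$. Accept $(\sigma,P)$ if $\sigma$ is from $\mathrm{content}(T[s])$ and there is no $\tau\supseteq\sigma$ from $\mathrm{content}(T[s])$, of length at most $s$, such that $\mathbf M^{\alpha_s}(\tau)$ halts within $s$ steps with a value outside $P$.

Suppose the pair does not stabilize. Then either $\sigma$ is not from $L$, or some $\tau\supseteq\sigma$ from $L$ has $\mathbf M^A(\tau)\notin P$. In either case the pair is rejected for almost all $s$, by the first clause of Definition 4.

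Suppose the pair stabilizes. The set
$$Y=\{\alpha\mid \text{for some }\tau\supseteq\sigma\text{ from }L,\ \mathbf M^\alpha(\tau)\text{ halts with a value outside }P\}$$
is r.e. and contains no initial segment of $A$. Hence $\alpha_s\notin Y$ for almost all $s$, and the pair is accepted for almost all $s$. ∎

**Theorem 1** *For every set $A$ there is a collection $\mathcal L_A\in\mathbf O^A\mathbf{TxtEx}$ such that, for every set $B$ and every $a\in N\cup\{*\}$, the following are equivalent.*

1. $\mathbf O^A\mathbf{TxtEx}^a\subseteq\mathbf O^B\mathbf{TxtEx}^a$.
2. $\mathcal L_A\in\mathbf O^B\mathbf{TxtFex}^*_*$.
3. *$A'\le_TB'$, and there is a total function $f\le_TB'$ such that, whenever $W_e^A\cap W_i=\emptyset$,*
$$W_e^A\subseteq W^B_{f(e,i)}\quad\text{and}\quad W^B_{f(e,i)}\cap W_i=\emptyset .$$
4. $A\sqsubseteq B$.

For recursive $B$, the separation property in (3) is a uniform version of the condition used by Chong and Downey [5] to describe the sets recursive in a 1-generic set. The collection below combines the one in [12] with the familiar collection $\{K\cup\{x\}\mid x\in N\}$ from [18].

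*Proof.* For $k=\langle e,i\rangle$ and $S,S'\subseteq N$, let
$$L_k(S,S')=\{\langle k,u,y\rangle\mid u\in S\oplus S',\ y\in N\},\qquad L_k=L_k(N,W_i).$$
Let $I_A=\{\langle e,i\rangle\mid W_e^A\cap W_i=\emptyset\}$. The collection $\mathcal L_A$ consists of

* the languages $L_k$ with $k\in I_A$, and
* the languages $L_k(D,D')$, for arbitrary $k=\langle e,i\rangle$ and finite $D,D'$ with $D'\cap W_e^A\neq\emptyset$.

Claim 1 below shows that (1) implies (2). Claims 2 to 4 complete the cycle.

**Claim 1** $\mathcal L_A\in\mathbf O^A\mathbf{TxtEx}$.

*Proof.* The first number in the text reveals $k=\langle e,i\rangle$. On $T[s]$, compute the least $D,D'$ with $\mathrm{content}(T[s])\subseteq L_k(D,D')$. If $D'$ meets $W^A_{e,s}$, output a canonical grammar for $L_k(D,D')$. Otherwise output a canonical grammar for $L_k$.

On a text for $L_k$ with $k\in I_A$, the second case always applies. On a text for any other member of $\mathcal L_A$, the sets $D,D'$ reach their correct values and the first case applies from some point on. □

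**Claim 2** *(2) implies (3).*

*Proof.* Let $\mathbf M$ witness (2). Let $k=\langle e,i\rangle$ be arbitrary, and suppose $(\sigma,P)$ stabilizes $\mathbf M^B$ on $L_k$. Put
$$U=\{x\mid \mathbf M^B(\tau)\notin P\text{ for some }\tau\supseteq\sigma\text{ from }L_k(N,W_i\cup\{x\})\}.$$
This set is r.e. in $B$, uniformly in $k,\sigma,P$. Since the pair stabilizes, $U\cap W_i=\emptyset$.

We show that $W_e^A\subseteq U$. Let $x\in W_e^A$. Choose finite $D_0$ and $D_1\subseteq W_i$ such that $\sigma$ is from $L_k(D_0,D_1)$. The infinitely many languages $L_k(D,D_1\cup\{x\})$ with $D\supseteq D_0$ all belong to $\mathcal L_A$, and any two of them differ infinitely. So one of them is not a finite variant of any $W_p$ with $p\in P$. On a text for this language that begins with $\sigma$, the machine must eventually output grammars outside $P$. Hence $x\in U$.

In particular, if some pair stabilizes $\mathbf M^B$ on $L_k$, then $k\in I_A$. The converse holds by Lemma 1. Whether a given pair stabilizes $\mathbf M^B$ on $L_k$ is decidable in $B'$, uniformly in $k$. Therefore $I_A\in\Sigma_2^B$.

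Every $\Pi_1^A$ set is many-one reducible to $I_A$, by taking $W_i$ to be a singleton. So $\Pi_1^A\subseteq\Sigma_2^B$. Applied to $A$ and its complement, this gives $A\le_TB'$, and hence $A'$ is r.e. in $B'$. The complement of $A'$ is $\Pi_1^A$, so it too is r.e. in $B'$. Thus $A'\le_TB'$.

To compute $f(e,i)$ from $B'$, first decide whether $k=\langle e,i\rangle$ is in $I_A$. If it is not, output $0$. If it is, search for a stabilizing pair and output the index of the corresponding set $U$. □

**Claim 3** *(3) implies (4).*

*Proof.* Let $W_e^A$ be the set of initial segments of $A$. Put $c(i)=f(e,i)$ if $W_e^A\cap W_i=\emptyset$, and otherwise let $c(i)$ satisfy $W^B_{c(i)}=N$. Then $c\le_TB'$, and every $W^B_{c(i)}$ contains all initial segments of $A$.

By the limit lemma there are $B$-recursive approximations $A_s$ and $c_s$ that converge pointwise to $A$ and $c$. Let $\alpha_s=A_s\restriction n$ for the largest $n\le s$ such that
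$$A_s\restriction n\in W^B_{c_s(i),s}\quad\text{for all }i<n.$$
The value $n=0$ always qualifies. Each fixed $n$ qualifies for almost all $s$, so $\alpha_s$ extends $A\restriction n$ for almost all $s$.

Suppose $W_i$ contains no initial segment of $A$. For almost all $s$ we have $|\alpha_s|>i$ and $c_s(i)=c(i)$. For these $s$, the string $\alpha_s$ lies in $W^B_{c(i)}$, which is disjoint from $W_i$. □

**Claim 4** *(4) implies (1).*

*Proof.* We search for the least stabilizing pair, as in Fulk's normal form [9]. Given $\mathbf M$, the new machine on $T[s]$ finds the least pair $(\sigma,\{p\})$ with code at most $s$ that is accepted in the sense of Lemma 2. It outputs $p$, or $0$ if there is no such pair.

Suppose $\mathbf M$ $\mathbf O^A\mathbf{TxtEx}^a$-identifies $L$ and $T$ is a text for $L$. By Lemma 1, some pair of this form stabilizes, and every such pair has $W_p=^aL$. By Lemma 2, the search converges to the least of them. □

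∎ (Theorem 1)

The special cases recorded next are essentially known [12, 15].

**Corollary 1**

1. *The relation $\sqsubseteq$ is transitive. Moreover, $A\le_TB$ implies $A\sqsubseteq B$, which implies $A'\le_TB'$.*
2. *If $A\sqsubseteq B$, then every r.e. set recursive in $A$ is recursive in $B$.*
3. *If $K\le_TB$, then $A\sqsubseteq B$ if and only if $A'\le_TB'$.*

*Proof.* Part 1 is immediate from Theorem 1. For part 2, apply condition (3) with $W_e^A=N-W_i$. For part 3, choose $f$ so that $W^B_{f(e,i)}=N-W_i$. ∎

Each $\mathbf{TxtEx}^a$-degree thus lies within one jump class. We now ask when an oracle can be surpassed within its jump class.

Day and Reimann [6] proved that if $A$ is PA-complete and $V$ is r.e., then $V\le_TA$ or $K\le_TA\oplus V$. The next theorem exhibits a related dichotomy for inference degrees, with no assumption of enumerability.

**Theorem 2** *Let $A$ be PA-complete, and suppose $A\sqsubseteq B$ and $A\sqsubseteq C$. Then $B\sqsubseteq C$ if and only if*

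1. *$B'\le_TC'$, and*
2. *$K\le_TB$ implies $K\le_TC$.*

*Proof.* Corollary 1 gives necessity. It also gives sufficiency when $K\le_TC$. So assume $B'\le_TC'$ and $K\not\le_TB$. We verify condition (3) of Theorem 1 for the pair $B,C$.

Let $t(v)$ be the step at which $v$ enters $K$, with $t(v)=\infty$ if $v\notin K$. The sets
$$R_0=\{\langle v,y\rangle\mid t(v)<t(y)\},\qquad R_1=\{\langle v,y\rangle\mid t(y)<t(v)\}$$
are r.e. and disjoint. By (F1), there is an $A$-recursive $S\supseteq R_0$ disjoint from $R_1$. Since $A\sqsubseteq B$, Theorem 1 gives a $B$-r.e. set $S_B\supseteq S$ disjoint from $R_1$. Since $A\sqsubseteq C$, it gives a $C$-r.e. set $S_C\supseteq N-S$ disjoint from $R_0$. Note that $S_B\cup S_C=N$.

Suppose $W_e^B\cap W_i=\emptyset$; this can be decided in $B'$. The set $V=\{\langle i,x\rangle\mid x\in W_e^B\}$ is then disjoint from $K$. Let
$$V^+=\{y\mid \langle v,y\rangle\in S_B\text{ for some }v\in V\}.$$
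If $v\in V$ and $y\in K$, then $\langle v,y\rangle\in R_1$. So $V^+$ is a $B$-r.e. subset of $N-K$. As $K\not\le_TB$, there is some $y\notin K\cup V^+$, and $B'$ finds one uniformly in $e,i$. Put
$$U=\{x\mid\langle\langle i,x\rangle,y\rangle\in S_C\}.$$

If $x\in W_e^B$, the pair $\langle\langle i,x\rangle,y\rangle$ is outside $S_B$, so $x\in U$. If $x\in W_i$, this pair is in $R_0$, so $x\notin U$. An index of $U$ as a $C$-r.e. set has been found from $B'\le_TC'$, as required. ∎

For the remaining oracles we use a construction that will reappear in Section 4.3. It rests on the method of the low basis theorem [14]. We also use a device familiar from work on Ramsey's theorem [7], in which one nonrecursive constraint is replaced by an effectively closed class of possible constraints.

Fix an oracle $A$ and a nonempty $\Pi_1$ class $\mathcal W$ of pairs $(X,G)$ of sets, called *worlds*. The first coordinate is needed only in Section 4.3. A world $(X,G)$ *allows* a number $z$ if $z\in G$. A tuple of worlds allows a finite string $\eta$ of numbers if every component allows every entry of $\eta$.

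A *condition* is a pair $(\rho,\mathcal P)$, where $\rho$ is a finite string of numbers and $\mathcal P$ is a nonempty $\Pi_1^A$ subclass of some $\mathcal W^r$, given by an index. A condition $(\rho\eta,\mathcal Q)$ *extends* $(\rho,\mathcal P)$ if the first $r$ components of each member of $\mathcal Q$ form a member of $\mathcal P$ that allows $\eta$. This relation is transitive. If some member of $\mathcal P$ allows $\eta$, then to *append* $\eta$ is to pass to the extension $(\rho\eta,\{\bar u\in\mathcal P\mid\bar u\text{ allows }\eta\})$.

Our constructions start from the empty string and the class $\mathcal W$. They pass through successive extensions whose strings have as their union a function $g:N\to N$. By transitivity, each condition $(\rho,\mathcal P)$ on the way has the following property:
$$\text{if }\rho\eta\text{ is an initial segment of }g,\text{ then some member of }\mathcal P\text{ allows }\eta.\tag{1}$$

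For an $A$-r.e. set $E$ of strings and $n\ge1$, put
$$\mathcal P[E,n]=\{\bar u\in\mathcal P\times\mathcal W^n\mid\bar u\text{ allows no member of }E\}.$$
This is a $\Pi_1^A$ class, uniformly in $n$ and in indices for $\mathcal P$ and $E$.

**Lemma 3** *Let $(\rho,\mathcal P)$ be a condition, $E$ an $A$-r.e. set of strings, and $\bar w\in\mathcal W^n$ a $K$-recursive tuple. Uniformly in $A'$, one can find an extension of one of the following two kinds, and tell which kind it is.*

1. *If $\mathcal P[E,n]\neq\emptyset$, the extension keeps the string $\rho$ and ensures that $g$ has no initial segment $\rho\eta$ with $\eta\in E$.*
2. *If $\mathcal P[E,n]=\emptyset$, the extension appends some $\eta\in E$ allowed by $\bar w$.*

*Proof.* The oracle $A'$ decides which case holds. In the first case, take $(\rho,\mathcal P[E,n])$ and use (1). In the second, take any $\bar u\in\mathcal P$. Since $(\bar u,\bar w)\notin\mathcal P[E,n]$, some $\eta\in E$ is allowed both by $\bar w$ and by a member of $\mathcal P$. These properties of $\eta$ are decidable in $A'$, so such an $\eta$ can be found by search. ∎

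We call this operation *deciding $E$ with $\bar w$*. The way in which the next proof uses the failure of PA-completeness is in the spirit of Liu [16].

**Theorem 3** *Suppose $A$ is not PA-complete, and let $(J,\preceq)$ be a countable partial order. There are sets $B_j\ge_TA$, for $j\in J$, such that $B_j'\equiv_TA'$, $B_j\not\sqsubseteq A$, and*
$$B_j\sqsubseteq B_l\iff j\preceq l .$$

*Proof.* By (F5), assume that $J=N$ and $\preceq$ is recursive. Call $j$ the *tag* of $\langle j,x,v\rangle$. For a finite or infinite sequence $\rho$ and $R\subseteq N$, let $\rho_R$ be the subsequence of entries whose tags are in $R$.

The worlds are the pairs $(\emptyset,G)$ such that, for each $j$ and $x$, at most one $v$ has $\langle j,x,v\rangle\notin G$. They form a $\Pi_1$ class. One of them is $w^*=(\emptyset,G^*)$, where $G^*$ is the complement of the r.e. set $\{\langle j,x,v\rangle\mid\varphi_x(x)=v\}$.

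Since $r+1$ worlds exclude at most $r+1$ values of $v$, the following holds for every nonempty $\mathcal P\subseteq\mathcal W^r$ and all $j,x$:
$$\text{for some }v\le r+1,\ \langle j,x,v\rangle\text{ is allowed by }w^*\text{ and by a member of }\mathcal P.\tag{2}$$

We construct $g$ recursively in $A'$, with all its values in $G^*$. Let $V_j$ be the set of values of $g$ with tag $j$. Stage $n=\langle j,e\rangle$ will ensure that
$$\text{it is not the case that}\quad V_j\subseteq W_e^{A\oplus g_{N-\{j\}}}\subseteq G^*.\tag{3}$$
In each step, $(\rho,\mathcal P)$ is the current condition and $\mathcal P\subseteq\mathcal W^r$.

*Step 1.* Decide $\{\eta\mid n\in W_n^{A\oplus\rho\eta}\}$ with $w^*$.

*Step 2.* Using (2), append a member of $G^*$ with tag $j$.

*Step 3.* For each number $z$, let $E_z=\{\eta\mid z\in W_e^{A\oplus(\rho\eta)_{N-\{j\}}}\}$. The set $Q=\{z\mid\mathcal P[E_z,1]=\emptyset\}$ is r.e. in $A$. Since $N-G^*$ is r.e., $A'$ decides which of the following cases holds.

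*Case 1: $Q\not\subseteq G^*$.* Find $z\in Q-G^*$ and decide $E_z$ with $w^*$. This appends a member of $E_z$, so $z\in W_e^{A\oplus g_{N-\{j\}}}$. Hence (3) holds.

*Case 2: $Q\subseteq G^*$.* Suppose that for every $x$ there were $v\le r+1$ with $\langle j,x,v\rangle\in Q$. Searching for such a $v$ would give an $A$-recursive function with finite range that never agrees with $\varphi_x(x)$. By (F1), this is impossible. So, using $A'$, we can find $x$ such that $\langle j,x,v\rangle\notin Q$ for all $v\le r+1$.

Choose $z=\langle j,x,v\rangle$ as in (2), and pass to the extension
$$\bigl(\rho z,\ \{\bar u\in\mathcal P\mid\bar u\text{ allows }z\}\times\mathcal P[E_z,1]\bigr).$$
Both factors are nonempty, and $z\in V_j$.

Suppose $z\in W_e^{A\oplus g_{N-\{j\}}}$. Then this is witnessed by some initial segment $\rho z\eta$ of $g$. Since $z$ has tag $j$, we have $(\rho z\eta)_{N-\{j\}}=(\rho\eta)_{N-\{j\}}$, and so $\eta\in E_z$. But by (1), some member of $\mathcal P[E_z,1]$ allows $\eta$, a contradiction. Hence (3) holds.

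This completes the construction. By Step 1, $(A\oplus g)'\le_TA'$. By Step 2, every tag occurs infinitely often in $g$. Let $B_j$ be the join of $A$ with the graph of $g_{\{l\mid l\preceq j\}}$. Then $B_j'\equiv_TA'$, and $j\preceq l$ implies $B_j\le_TB_l$.

The set $V_j$ is r.e. in $B_j$ and disjoint from the r.e. set $N-G^*$. By (3) and Theorem 1, $B_j\not\sqsubseteq A\oplus g_{N-\{j\}}$. The latter oracle computes $A$, and it computes $B_l$ whenever $j\not\preceq l$. The theorem now follows from Corollary 1. ∎

Together, Theorems 2 and 3 give a sharp form of the non-existence of maximal degrees.

**Corollary 2** *Let $a\in N\cup\{*\}$. Consider the $\mathbf{TxtEx}^a$-degrees that are strictly above the degree of $A$ and lie in the jump class of $A$.*

1. *If $A$ is not PA-complete, every countable partial order embeds into them.*
2. *If $A$ is PA-complete and high, and $K\not\le_TA$, there is exactly one of them.*
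3. *If $K\le_TA$, or if $A$ is PA-complete and not high, there are none.*

*Proof.* Part 1 is Theorem 3. In the other parts $A$ is PA-complete. Let $B$ be in its jump class with $A\sqsubseteq B$. By Theorem 2, the degree of $B$ is determined by whether $K\le_TB$, and the two possibilities give different degrees.

If $K\le_TA$, every such $B$ computes $K$, by Corollary 1. If $A$ is not high, no such $B$ computes $K$. This proves part 3. In part 2, (F3) gives a set $B\ge_TK$ in the jump class of $A$, and $A\sqsubseteq B$ by Corollary 1. ∎

For example, the low oracles that no low oracle surpasses are exactly the low PA-complete ones.

**Corollary 3** *Every $\mathbf{TxtEx}^a$-degree lies at or below a degree that is maximal within the same jump class. The jump class of $A$ has a greatest degree if and only if $A$ is high.*

*Proof.* If $A$ is high, its jump class contains a set computing $K$, by (F3). The degree of that set is greatest in the class, by Corollary 1.

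Suppose $A$ is not high. Then (F2) and Corollary 2 give the required maximal degree. Take $V_0,V_1$ from (F4). By (F3), the jump class contains sets $B_0\ge_TV_0$ and $B_1\ge_TV_1$. By Corollary 1, any common $\sqsubseteq$-upper bound of these sets computes $K$. It is therefore high, and lies outside the class. ∎

### 4.2 $\mathbf O^A\mathbf{TxtFex}^a_b$-identification

The same relation $\sqsubseteq$ governs vacillatory identification. The new difficulty is that a stable set may contain wrong grammars, which the simulating machine must avoid.

**Theorem 4** *For all $A$, $B$, $a$ and $b$,*
$$\mathbf O^A\mathbf{TxtFex}^a_b\subseteq\mathbf O^B\mathbf{TxtFex}^a_b\iff A\sqsubseteq B .$$

*Proof.* The inclusion implies $\mathcal L_A\in\mathbf O^B\mathbf{TxtFex}^*_*$, and hence $A\sqsubseteq B$ by Theorem 1.

Conversely, let $A\sqsubseteq B$, let $\mathbf M$ be given, and use acceptance as in Lemma 2. On input $T[s]$, let $c_s(P)$ be the least code at most $s$ of a sequence $\sigma$ such that $(\sigma,P)$ is accepted. Put $c_s(P)=s+1$ if there is none. The new machine acts as follows.

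1. It finds the least accepted pair $(\sigma,P)$ with code at most $s$ and $1\le\mathrm{card}(P)\le b$. If there is none, it outputs $0$.
2. While $P$ has more than one element, it replaces $P$ by a set $P-\{p\}$, $p\in P$, for which $c_s(P-\{p\})$ is least.
3. It outputs the one remaining element.

Suppose $\mathbf M$ $\mathbf O^A\mathbf{TxtFex}^a_b$-identifies $L$, and let $T$ be a text for $L$. By Lemmas 1 and 2, the set found in the first step is eventually a fixed stable set $P_0$ with $\mathrm{card}(P_0)\le b$. Also, $c_s(P)$ is bounded in $s$ if $P$ is stable, and tends to infinity otherwise. So for almost all $s$, every stable subset of $P_0$ has a smaller value of $c_s$ than every unstable subset of $P_0$.

Consider such an $s$. If the current set in the second step is stable but not minimal, then removing a suitable single element leaves a stable set. Hence the next set is stable. The descent therefore passes through a minimal stable set, and the output belongs to that set. By Lemma 1, the output is a grammar $p$ with $W_p=^aL$. Since almost all outputs lie in $P_0$, the new machine $\mathbf O^B\mathbf{TxtFex}^a_b$-identifies $L$. ∎

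**Corollary 4** *All the criteria $\mathbf{TxtFex}^a_b$ have the same inference degrees, with the same ordering. Corollaries 2 and 3 hold for each of them.*

### 4.3 $\mathbf O^A\mathbf{TxtBc}^a$-identification

For behaviorally correct identification, the jump is no longer an invariant of the inference degree. We use the following locking sequence lemma [12, Lemma 3].

**Lemma 4** *If $\mathbf M$ $\mathbf O^A\mathbf{TxtBc}^a$-identifies $L$, there is a $\sigma$ from $L$ such that $W_{\mathbf M^A(\tau)}=^aL$ for all $\tau\supseteq\sigma$ from $L$.*

It yields a normal form for oracles that compute $K$.

**Lemma 5** *Let $K\le_TC$. There is a total $C$-recursive function $F(j,D,m)$ with the following property. For every $a\in N$ and $\mathcal L\in\mathbf O^C\mathbf{TxtBc}^a$ there is a $j$ such that each $L\in\mathcal L$ has numbers $p$ and $n_0$ satisfying*

1. *$L\subseteq W_p$ and $\mathrm{card}(W_p-L)\le2a$, and*
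2. *$F(j,D,m)=p$ whenever $m\ge n_0$ and $L\cap[0,n_0]\subseteq D\subseteq L$.*

*Proof.* Let $j$ code a possibly partial machine $\mathbf M$ and a number $a$. Call $(\sigma,p)$ *bad* if there is a $\tau\supseteq\sigma$ from $W_p$ such that $\mathbf M^C(\tau)$ is defined and $\mathrm{card}(W_p-W_{\mathbf M^C(\tau)})>a$. As $K\le_TC$, the bad pairs are r.e. in $C$, uniformly in $j$.

Find the least pair $(\sigma,p)$ with code at most $m$ that is not enumerated as bad within $m$ steps and satisfies $\mathrm{content}(\sigma)\subseteq D\subseteq W_p$. Let $F(j,D,m)=p$, or $0$ if there is no such pair.

Suppose $\mathbf M$ $\mathbf O^C\mathbf{TxtBc}^a$-identifies $L$. The sequence from Lemma 4 and a grammar for $L$ form a pair that is not bad. So there is a least pair $(\sigma,p)$ that is not bad and has $\mathrm{content}(\sigma)\subseteq L\subseteq W_p$. Some $\tau\supseteq\sigma$ from $L$ has $W_{\mathbf M^C(\tau)}=^aL$. Since the pair is not bad, part 1 follows.

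Each smaller pair $(\sigma',p')$ is bad, or has $\sigma'$ not from $L$, or has $L\not\subseteq W_{p'}$. In each case it is excluded once $m$ is large and $D\subseteq L$ contains enough of $L$. This gives part 2. ∎

The next theorem extends, from recursive functions to arbitrary collections of r.e. languages, the existence of a low oracle that can replace $K$ [8].

**Theorem 5** *Let $K\le_TC$. There is a set $B$ with $B'\equiv_TB\oplus K\equiv_TC$ such that, for all $a\in N\cup\{*\}$,*
$$\mathbf O^B\mathbf{TxtBc}^a=\mathbf O^C\mathbf{TxtBc}^a .$$

*Proof.* The oracle will be a list of finite tables of advice. To control its jump, we must admit tables that we did not design. Each table therefore carries a program that cancels it by halting. We arrange that, for each language, almost all unwanted tables are cancelled before they can do harm.

A *block* is a tuple $z=(m,\gamma,h,d)$. Here $m,d\in N$, $\gamma$ is a binary string, and $h$ is a finite table that assigns grammars to some of the pairs $(j,D)$ with $j\le m$ and $D\subseteq[0,m]$. We identify blocks effectively with natural numbers. Put $t(z)=\Phi_d(0)$, and call $z$ *void* if $t(z)<\infty$. When $h(j,D)$ is defined, let
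$$H(z,j,D)=W_{h(j,D),\,t(z)}-[0,m].$$
The block $z$ is *safe for* $X$ if $H(z,j,D)\subseteq X$ whenever $h(j,D)$ is defined and $D\subseteq X$.

The worlds are the pairs $(X,G)$ such that $G$ contains every void block that is safe for $X$. Once a block is seen to be void, its safety depends on finitely many known bits of $X$. So the worlds form a $\Pi_1$ class. Let $w_i=(W_i,G_i)$, where $G_i$ consists of exactly the void blocks that are safe for $W_i$. These are worlds, and they are uniformly recursive in $K$.

We use the conditions of Section 4.1 with $A=\emptyset$. Thus the classes $\mathcal P$ are unrelativized $\Pi_1$ classes, although their indices are found using $C$. Take $F$ from Lemma 5. Stage $n$ has four steps, in which $(\rho,\mathcal P)$ always denotes the current condition.

*Step 1.* Decide $\{\eta\mid n\in W_n^{\rho\eta}\}$ with $(w_0,\dots,w_n)$. Every block appended in this step is void and is safe for each of $W_0,\dots,W_n$.

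*Step 2.* Treat in turn each $i\le n$ and each component position $l$. Write $X_l$ for the first coordinate of the $l$-th component. If some member of $\mathcal P$ has $W_i\subseteq X_l$, restrict $\mathcal P$ to the $\Pi_1$ class of such members. Otherwise, by compactness, there is a bound $m$ such that no member has $W_i\cap[0,m]\subseteq X_l$. The oracle $K$ distinguishes the cases and finds the bound.

Choose $m_n$ greater than $n$, all these bounds, and all $m_k$ with $k<n$. Every component $(X,G)$ of every member of $\mathcal P$ now satisfies
$$W_i\cap[0,m_n]\subseteq X\ \Longrightarrow\ W_i\subseteq X\qquad\text{for all }i\le n.\tag{4}$$

*Step 3.* We define a table $h_n$. Treat in turn each $j\le m_n$ and $D\subseteq[0,m_n]$, and let $p=F(j,D,m_n)$. The *previous value* is $h_k(j,D\cap[0,m_k])$ for the largest $k<n$ at which this is defined, if there is such a $k$.

If the previous value is $p$, leave $h_n(j,D)$ undefined. Otherwise consider the $\Pi_1$ class of those members of $\mathcal P$ all of whose components $(X,G)$ satisfy
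$$D\subseteq X\ \Longrightarrow\ W_p-[0,m_n]\subseteq X.\tag{5}$$
If this class is nonempty, restrict $\mathcal P$ to it and put $h_n(j,D)=p$. If it is empty, leave $h_n(j,D)$ undefined.

*Step 4.* By the recursion theorem, find $d$ such that $\varphi_d(0)$ is defined if and only if no member of $\mathcal P$ allows the block
$$z_n=(m_n,\ C\restriction n,\ h_n,\ d).$$
Suppose $\varphi_d(0)$ were defined. Then $z_n$ would be void. By (5), it would be safe for $X$ in every component $(X,G)$ of every member of $\mathcal P$. Every member would therefore allow it, which is a contradiction since $\mathcal P\neq\emptyset$. So $z_n$ is not void, and some member of $\mathcal P$ allows it. Append $z_n$.

Let $B$ be the graph of the resulting function $g$. The construction is recursive in $C$, so Step 1 gives $B'\le_TC$. The blocks $z_n$ are exactly the values of $g$ that are not void. Hence $B\oplus K$ can recognize them and read off $C$. Thus $B'\equiv_TB\oplus K\equiv_TC$, and in particular $\mathbf O^B\mathbf{TxtBc}^a\subseteq\mathbf O^C\mathbf{TxtBc}^a$. Claims 5 and 6 give the reverse inclusion.

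**Claim 5** $\mathbf O^C\mathbf{TxtBc}^a\subseteq\mathbf O^B\mathbf{TxtBc}^a$ *for $a\in N$.*

*Proof.* Let $\mathcal L\in\mathbf O^C\mathbf{TxtBc}^a$, and take $j$ from Lemma 5. On $T[s]$, with $S=\mathrm{content}(T[s])$, the machine outputs a grammar for the following enumeration. The finite list $g(0),\dots,g(s)$ is built into the grammar, which therefore needs no oracle.

Enumerate $S$. Then visit $g(s),g(s-1),\dots,g(0)$ in this order. At a block $z=(m,\gamma,h,d)$, put $D=S\cap[0,m]$ and act as follows.

* If $t(z)\le s$ or $h(j,D)$ is undefined, skip the block.
* Otherwise run through $H(z,j,D)$ in the order of the standard enumeration of $W_{h(j,D)}$. Enumerate all its elements except the first $a$ that are not in $S$. If $\varphi_d(0)$ halts, complete this finite task and move to the next block. If it never halts, remain at this block forever.

The omission of $a$ elements is the device used by Case and Lynes [4] to halve the number of anomalies.

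Let $T$ be a text for $L=W_i\in\mathcal L$, and take $p,n_0$ from Lemma 5. Fix $n\ge i,j,n_0$ such that $W_p-L\subseteq[0,n]$. For $D=L\cap[0,m_n]$ we have $F(j,D,m_n)=p$. Since $W_p-[0,m_n]\subseteq L$, property (4) implies (5) for every component of every member of the class at that point of stage $n$. So either $h_n(j,D)=p$, or the previous value is $p$. In both cases there is a largest $k\le n$ for which $h_k(j,L\cap[0,m_k])$ is defined, and its value is $p$.

Let $s$ be so large that

* $L\cap[0,m_n]\subseteq S$,
* $z_n$ occurs among $g(0),\dots,g(s)$, and
* $t(z)\le s$ for every void block $z$ appended before stage $n$.

We check that $h_l(j,S\cap[0,m_l])$ is undefined for all $l>k$. For $l\le n$ this follows from the choice of $k$. For $l>n$ it follows by induction, because $F(j,S\cap[0,m_l],m_l)=p$ and the previous value is $p$. Thus all blocks $z_l$ with $l>k$ are skipped.

Any void block that is not skipped was appended at stage $n$ or later, so it is safe for $L$. It contributes only members of $L$ and then passes control on. The enumeration therefore reaches $z_k$ and remains there.

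Put $H=W_p-[0,m_k]$. The enumerated set consists of $S$, some further members of $L$, and all of $H$ except the first $a$ elements of $H-S$. Note that $L\subseteq S\cup H$ and that $c=\mathrm{card}(H-L)\le2a$.

For almost all $s$, the first $c$ elements of $H-S$ are exactly the members of $H-L$. If $c\ge a$, the enumerated set then consists of $L$ and $c-a\le a$ other numbers. If $c<a$, it is a subset of $L$ that misses at most $a-c$ numbers. In either case it differs from $L$ in at most $a$ places. □

**Claim 6** $\mathbf O^C\mathbf{TxtBc}^*\subseteq\mathbf O^B\mathbf{TxtBc}^*$.

*Proof.* Since $C\equiv_TB\oplus K$, it suffices to simulate a machine $\mathbf M^{B\oplus K}$. Let $K_t$ be the part of $K$ enumerated within $t$ steps. Given $T[s]$ and $t$, find the largest $u\le s$ such that $\mathbf M$, with oracle $(B\oplus K_t)\restriction s$, halts on $T[u]$ within $s$ steps. Let $e_t$ be its output, or $0$ if there is no such $u$. The new machine outputs a grammar for $\bigcup_tW_{e_t,t}$, which it computes from $T[s]$ and $B\restriction s$.

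For fixed $s$, the sequence $e_t$ is eventually constant, so the union is a finite variant of the set with grammar $\lim_te_t$. For large $s$, this limit is $\mathbf M^{B\oplus K}(T[u_s])$, where $u_s$ tends to infinity with $s$. The claim follows. □

∎ (Theorem 5)

Taking $C=A'$ gives a result that contrasts with Corollary 3.

**Corollary 5** *The jump class of every set $A$ contains a set $B$ such that, for all $a\in N\cup\{*\}$ and all $X$ in that class,*
$$\mathbf O^X\mathbf{TxtBc}^a\subseteq\mathbf O^B\mathbf{TxtBc}^a=\mathbf O^{A'}\mathbf{TxtBc}^a .$$
*In particular, some low set has the same $\mathbf{TxtBc}^a$-degree as $K$ for every $a$.*

Finally, we bound the jump of an oracle that surpasses $A$. The last assertion below should be compared with part 3 of Corollary 2.

**Corollary 6** *Suppose $A\oplus K\le_TC$ and $C'\not\le_T(A\oplus K)'$. Then there is a set $B$ with $B'\equiv_TC$ such that $\mathbf O^A\mathbf{TxtBc}^a\subset\mathbf O^B\mathbf{TxtBc}^a$ for all $a\in N\cup\{*\}$. In particular, if $K\le_TA$, an oracle that surpasses $A$ in this sense exists in the jump class of $A$.*

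*Proof.* Take $B$ from Theorem 5. The inclusion holds because $A\le_TC$. For strictness it suffices to show that $\mathcal L_C\notin\mathbf O^A\mathbf{TxtBc}^*$. We follow the argument of [12, Theorem 3], counting quantifiers relative to $K$.

Suppose $\mathbf M$ $\mathbf O^A\mathbf{TxtBc}^*$-identifies $\mathcal L_C$. Call a set *$k$-wide* if, for infinitely many $u$, it contains a number of the form $\langle k,u,y\rangle$. We claim that
$$k\in I_C\iff(\exists\sigma\text{ from }L_k)(\forall\tau\supseteq\sigma\text{ from }L_k)\ [W_{\mathbf M^A(\tau)}\text{ is $k$-wide}].$$
The forward direction follows from Lemma 4. If $k\notin I_C$, every $\sigma$ from $L_k$ extends to a text for some $L_k(D,D')\subseteq L_k$ that belongs to $\mathcal L_C$. No finite variant of this language is $k$-wide, so the right side fails.

The predicate "$W_p$ is $k$-wide" is $\Pi_2$, and hence $\Pi_1^K$. So $I_C\in\Sigma_2^{A\oplus K}$. As in Claim 2, this gives $C'\le_T(A\oplus K)'$, a contradiction. For the last assertion, take $C=A'$. ∎
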